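# Minimax Regret for $s$-Rectangular Robust MDP with Many Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust Markov decision processes (MDPs) protect a policy against a mismatch between training and deployment. In the $s$-rectangular model, the $A$ actions at a state share one perturbation budget $A\rho$. Dong, Li, Wang and Zhang stated a regret bound of order $A^2\sqrt K$ for learning this model from $K$ episodes of the nominal system. In this work, we determine how far the dependence on $A$ can be reduced. When all nominal transition probabilities are at least $c$ and $A\rho$ is large, the minimax expected regret is $\min\{K,\sqrt{AK/c}\}$. The answer changes if nature cannot observe the training run. With known rewards, the minimax pseudo-regret is
$$\min\Big\{K,\ \big(K^2/(c\rho)\big)^{1/3},\ (A/\rho)^{1/4}\sqrt{K/c}\Big\}.$$
Both rates are tight up to logarithms and powers of the horizon. Thus the pseudo-regret grows as the fourth root of the number of actions, and eventually does not grow at all. This is impossible in non-robust and in $(s,a)$-rectangular MDPs.

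## 1 Introduction

A reinforcement learning (RL) agent is rarely deployed in exactly the environment that trained it. Robust MDPs account for this by evaluating a policy under the worst transition kernel in a set around the nominal one (Iyengar, 2005; Nilim and El Ghaoui, 2005). An $(s,a)$-rectangular set gives nature a separate budget for each action. An $s$-rectangular set makes the actions at a state share a budget, so the agent can protect itself by randomizing (Wiesemann et al., 2013).

Dong et al. (2022) studied the online problem, in which the agent interacts only with the nominal system. For strictly positive nominal kernels and $\ell_1$ sets, they stated regret $\tilde O(SH^2\sqrt{AK})$ in the $(s,a)$-rectangular case and $\tilde O(SA^2H^2\sqrt K)$ in the $s$-rectangular case. Later work on $(s,a)$-rectangular sets showed that such bounds must also depend on how well the nominal system covers the states (Lu et al., 2024; He et al., 2025). That work leaves the role of the actions unexplained. The two bounds suggest that a shared budget makes actions more expensive to learn, and the bandit lower bound suggests that $\sqrt A$ is the best one can hope for. This leads to the following question:

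<p align="center"><i>How must the regret grow with the number of actions when the actions share an uncertainty budget?</i></p>

We give two answers, which differ in what nature knows. In the definition of Dong et al., nature chooses its kernel after seeing the policy that training produced. We show that the optimal dependence is then $\sqrt A$.

Their motivating scenario, however, is a provider who trains on a nominal system and serves clients with undisclosed dynamics. A client's dynamics may be arbitrary, but they need not depend on the random outcomes of the provider's training. The corresponding criterion is the pseudo-regret. Our main result is that, with known rewards, its minimax rate is $\min\{A^{1/4}\sqrt K,K^{2/3}\}$. In particular, with $A=K$ actions the expected regret is linear, while the pseudo-regret is $\tilde\Theta(K^{2/3})$.

The reason is that a shared budget turns the maximum over actions in the Bellman equation into an average over actions, which can be estimated from a sample of them. The exponent $1/4$ is the cost of estimating this average while playing well. Table 1 summarizes the results.

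**Table 1.** Leading terms of regret bounds for $\ell_1$ sets, omitting the horizon, logarithms and the trivial bound $K$. Here $C_{vr}$ is the visitation ratio of He et al.

| | Rectangular | Requires | Criterion | Upper bound | Lower bound |
|---|---|---|---|---|---|
| Dong et al. | $s$ | $P^o>0$ | regret | $SA^2\sqrt K$ (see Remark 5.1) | none |
| Lu et al. | $(s,a)$ | nothing | regret | trivial | $\rho K$ |
| He et al. | $(s,a)$ | $C_{vr}<\infty$ | regret | $\sqrt{C_{vr}S^3AK}$ | $\sqrt{C_{vr}K}$ |
| **Theorem 1** | $s$ | $P^o\ge c$ | regret | $\sqrt{AK/c}$ | matching |
| **Theorem 2** | $s$ | $P^o\ge c$, known rewards | pseudo-regret | $\min\{(\frac{K^2}{c\rho})^{1/3},(\frac A\rho)^{1/4}\sqrt{\frac Kc}\}$ | matching |

## 2 Related work

**RL with robust MDP.** With a generative model, $s$-rectangular sets were analyzed by Yang et al. (2022), Clavier et al. (2024) and Li et al. (2025). These methods sample every action, so their cost is at least linear in $A$. In the online setting, Lu et al. (2024) proved a linear lower bound caused by unreachable states. He et al. (2025) reported flaws in the proofs of Dong et al. and obtained $\sqrt K$ regret under a coverage condition. Both papers treat $(s,a)$-rectangular sets. We know of no earlier separation between regret and pseudo-regret in the model of Dong et al.

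**Bandits with many arms.** Regret against a smoothed benchmark can be independent of the number of arms (Krishnamurthy et al., 2020; Zhu and Mineiro, 2022). There the learner may concentrate on the best arms that it finds, whereas here nature punishes concentration. Wang et al. (2022) estimate functionals of a population of arms. Closest to our lower bound is the work of Lee and Valiant (2021), who determine the number of flips needed to estimate the fraction of positively biased coins. We embed their problem in a robust MDP. Lemma 3 is a version of their bound that charges only the flips of negative coins, as a regret argument requires.

**Tools used in the algorithm.** The decomposition of the Bellman update into per-action budgets is due to Ho et al. (2018). Our first stage adapts policy elimination (Dudík et al., 2011). Our estimator combines multilevel Monte Carlo (Giles, 2008) with logarithmic smoothing of importance weights (Catoni, 2012; Sakhi et al., 2024). Liu et al. (2022) used multilevel estimators in robust RL at a fixed state-action pair. We apply them across a sample of actions.

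## 3 Robust MDP and uncertainty sets

**Robust Markov decision process.** There are $S$ states, $A$ actions, a horizon $H$, an initial state $s_1$, rewards $r_h(s,a)\in[0,1]$ and nominal kernels $P^o_h$. We write $pV$ for the expectation of $V$ under $p$. For a vector indexed by actions, $\langle x\rangle=\frac1A\sum_a x_a$. Operations on such vectors are coordinatewise.

**Definition 3.1** ($s$-rectangular set, as in Dong et al.). For $\rho\in(0,2]$, let
$$\mathcal P_h(s)=\Big\{(P_a)_{a}\in\Delta(\mathcal S)^A:\ \sum_a\|P_a-P_h^o(\cdot\mid s,a)\|_1\le A\rho\Big\},\qquad \mathcal P=\prod_{h,s}\mathcal P_h(s).$$
Throughout, $\tau=\rho/2$.

**Robust Bellman equation.** Let $V_h^{\pi,P}$ be the value of a Markov policy $\pi$ under $P$. Put $V_h^\pi=\min_{P\in\mathcal P}V_h^{\pi,P}$ and $V_h^*=\max_\pi V_h^\pi$. For $\pi\in\Delta(\mathcal A)$, define
$$F_{h,s}(\pi,V)=\min_{P\in\mathcal P_h(s)}\sum_a\pi(a)\big(r_h(s,a)+P_aV\big).$$
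This function is concave in $\pi$. It is monotone in $V$ and $1$-Lipschitz for the sup norm. The robust Bellman equations (Wiesemann et al., 2013) are
$$V_h^\pi(s)=F_{h,s}(\pi_h(\cdot\mid s),V^\pi_{h+1}),\qquad V_h^*(s)=\max_\pi F_{h,s}(\pi,V^*_{h+1}).$$

A *site* is the pair $(1,s_1)$ or any pair $(h,s)$ with $2\le h\le H$. We call $\pi\in\Delta(\mathcal A)$ *$\varepsilon$-good* at a site if $F_{h,s}(\pi,V_{h+1}^*)\ge V_h^*(s)-\varepsilon$. By backward induction, a policy that is $\varepsilon$-good at all sites has robust value at least $V_1^*(s_1)-H\varepsilon$.

**Learning protocols and regret.** Let $\mathfrak M$ be the class of instances with parameters $S,A,H,\rho$ in which every nominal transition probability is at least $c$. The learner knows these parameters, $c$, $K$ and the rewards. In episode $k$, it chooses a Markov policy $\pi_k$ and observes a trajectory under $P^o$. With $\ell(\pi,P)=V_1^*(s_1)-V_1^{\pi,P}(s_1)$, define
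$$\mathrm{Reg}(K)=\sum_{k=1}^K\mathbb E\max_{P\in\mathcal P}\ell(\pi_k,P),\qquad \mathrm{PReg}(K)=\sum_{k=1}^K\max_{P\in\mathcal P}\mathbb E\,\ell(\pi_k,P).$$
The first is the expectation of the regret of Dong et al. In the second, nature knows the instance and the algorithm, and may change the kernel in every episode. It does not see the training run. Clearly $\mathrm{PReg}\le\mathrm{Reg}$, and the two agree in a non-robust MDP.

## 4 Algorithm

We begin with an example. Suppose that the rewards at a site are zero, and that action $a$ leads to value $1$ with probability $v_a$ and to value $0$ otherwise. Nature may lower these probabilities by a total of $A\tau$. If $\langle v\rangle>\tau$, the optimal value $t^*$ solves
$$\langle (v-t^*)_+\rangle=\tau,$$
and it is optimal to play uniformly on $\{a:v_a>t^*\}$. When $A\tau\ge1$, every single action has robust value zero. Yet one action drawn from the optimal distribution, and then reused forever, earns at least $t^*$ in expectation under every fixed kernel in the set. For the pseudo-regret, it is therefore enough to produce one sample from a good policy.

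### 4.1 Elimination, probing and commitment

Let $\iota=\log(2SHK)$ and $L=C_0\iota$, where $C_0$ is a large absolute constant. A *round* consists of $b=\lceil L/c\rceil$ episodes with the same policy. At each site we keep the action and next state from the first visit of the round. If the site is missed, we fill in the sample arbitrarily.

**Elimination step.** A distribution $\mu$ with full support *covers* $\pi$ if $\sum_a\pi(a)/\mu(a)\le A$. The uniform distribution covers every $\pi$. Let $\Pi\subseteq\Delta(\mathcal A)$ be compact and convex, and suppose it contains a distribution with full support. Its *center* is the maximizer of $\sum_a\log\pi(a)$ over $\Pi$. The first-order optimality condition says that the center covers every member of $\Pi$.

Set $\varepsilon_i=H2^{-i}$, and $\Pi_0=\Delta(\mathcal A)$ at every site. Phase $i=0,1,\dots$ plays the centers $\mu_i$ of the sets $\Pi_i$ for $N_i=\lceil128H^4AL/\varepsilon_{i+1}^2\rceil$ rounds. Let $\hat F$ be defined from the empirical kernels of this phase, which are arbitrary for unsampled actions. Starting from $\tilde V_{H+1}=0$, put
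$$\tilde V_h(s)=\max_{\pi\in\Pi_i}\hat F_{h,s}(\pi,\tilde V_{h+1}),\qquad 
\Pi_{i+1}=\big\{\pi\in\Pi_i:\hat F_{h,s}(\pi,\tilde V_{h+1})\ge\tilde V_h(s)-\tfrac32\varepsilon_{i+1}\big\}.$$
The new set is compact and convex. It contains a mixture of the maximizer with a small amount of $\mu_i$, so its center is defined.

**Dual form of the Bellman update.** Fix a site and a function $V:\mathcal S\to[0,H]$. Normalize by setting
$$W=\frac{V-\min V}{H},\quad r_a=\frac{r_h(s,a)}H,\quad p_a=P_h^o(\cdot\mid s,a),\quad f(\pi)=\frac{F_{h,s}(\pi,V)-\min V}{H}.$$
Let $t^*=\max f$ and $\bar r=\max_ar_a$, so that $\bar r\le t^*\le\bar r+1$. For $t\ge\bar r$ and $z\ge0$, define
$$g_a(z,t)=p_a\min(zW,1)-z(t-r_a),\qquad d_a(t)=\max_{z\ge0}g_a(z,t)\in[0,1].$$
The function $g_a$ is concave in $z$ and satisfies $g_a(z,t)\le z$. Its right derivative is
$$g_a'(z,t)=p_a\big(W\,\mathbb I\{zW<1\}\big)-(t-r_a).$$
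One can read $d_a(t)$ as the probability mass that nature must move to push action $a$ down to level $t$. We locate $t^*$ by comparing $\langle d(t)\rangle$ with $\tau$ (Lemma 6).

**Estimation step.** Fix a distribution $\mu$ with full support and an accuracy $\eta\le1/2$. Let $w=A\mu$. A *probe of length $n$* draws one action $a\sim\mu$ and then $n$ independent next states from $p_a$. Put
$$J=\lceil\log_2(L/\eta^2)\rceil,\quad \alpha_j=\sqrt{L/2^j},\quad\theta=\frac{L}{\eta\tau},\quad M_j=\Big\lceil\frac{8(J+1)\theta\alpha_j^2}{\eta}\Big\rceil .$$
For $j=0,\dots,J$, take $M_j$ probes of length $2^j$. For such a probe, let $\hat d^{(i)}(t)$ be $d_a(t)$ computed from the empirical law of its first $2^i$ samples. With $B_{-1}=0$, define
$$B_j=\max_{0\le i\le j}\big(\hat d^{(i)}(t)-\alpha_i\big)_+,\qquad X=\frac{\theta\,(B_j-B_{j-1})}{M_jw_a},\qquad Z(t)=\sum_{\text{probes}}\log(1+X).$$
Both $B_j$ and $B_{j-1}$ are computed from the same probe. Let $\hat t$ be the largest $t\in\{\bar r+i\eta:i\in\mathbb N,\ 1\le i\le1/\eta\}$ with $Z(t)>\theta\tau+L$. If there is none, let $\hat t=\bar r$.

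**Selection step.** Let $U=\eta^{-2}$. Run $\lceil UL/\tau\rceil$ independent trials. Each trial draws $u$ uniformly from $(0,U)$ and takes a probe of length $\lceil LU/\max(1,u)\rceil$.

Put $t=\hat t-5\eta$. If $t\le\bar r$, select an action with the largest reward. Otherwise, a trial with action $a$ sets $z=w_au$, and it *accepts* if the empirical value of $g_a'(z,t)$ exceeds
$$\omega_a(z)=\eta\,\min(1,1/z)\sqrt{\max(1,z/w_a)} .$$
Select the action of the first accepting trial, or any action if none accepts.

In both steps, the probe lengths are independent of the sampled actions. The data can also be collected before $V$ is known. Both facts are used in Algorithm 1.

> **Algorithm 1.** Input: number of phases $I$, accuracy $\eta$.
>
> 1. Run elimination phases $0,\dots,I-1$. At each site, let $\mu$ be the center of $\Pi_I$.
> 2. Independently at each site, list the estimation probes and then the selection probes. Truncate the list, or pad it with probes of length one, so that it uses $T=\lceil C_1L^4/(\tau\eta^2)\rceil$ samples, where $C_1$ is a large absolute constant. For $T$ rounds, play at each site the action of its current probe.
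> 3. Set $\hat V_{H+1}=0$. For $h=H,\dots,1$, apply the estimation and selection steps at each site $(h,s)$ with $V=\hat V_{h+1}$. Set $\hat V_h(s)=\min\{H,\ \min\hat V_{h+1}+H\hat t\}$. If the list was truncated, select any action.
> 4. Play the selected actions in all remaining episodes.

## 5 Theoretical results

Below, $C$ is an absolute constant and the infima range over all learners. The upper bounds hold for all parameters. The lower bounds hold when
$$S\ge2,\qquad H\ge3,\qquad c\le\frac1{4S},\qquad \rho\le\frac1{50},\qquad A\rho\ge2\cdot10^4. \tag{1}$$

### 5.1 Results for the expected regret

**Theorem 1** (Minimax expected regret). *Let $\Phi=\min\{K,\sqrt{AK/c}\}$. Then*
$$\Phi/C\ \le\ \inf\sup_{\mathfrak M}\mathrm{Reg}(K)\ \le\ CH^3\iota\,\Phi .$$

**Remark 5.1.** Taking $c=1/K$ gives linear regret on strictly positive kernels. Hence Theorem 2 of Dong et al., whose bound does not involve $c$, cannot hold as stated. This is the coverage obstruction of Lu et al. and He et al. Once $c$ is included, the factor $A^2$ improves to $\sqrt A$ and no further. Theorem 1 also holds with unknown stochastic rewards.

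The proof is in Appendix A. The upper bound uses elimination alone. In the lower bound, nature inspects the training data and attacks the actions that the learner has identified as good.

### 5.2 Results for the pseudo-regret

**Theorem 2** (Minimax pseudo-regret). *Let*
$$\Psi=\min\Big\{K,\ \Big(\frac{K^2}{c\rho}\Big)^{1/3},\ \Big(\frac A\rho\Big)^{1/4}\sqrt{\frac Kc}\Big\}.$$
*Then*
$$\Psi/C\ \le\ \inf\sup_{\mathfrak M}\mathrm{PReg}(K)\ \le\ CH^3\iota^5\,\Psi .$$

**Remark 5.2.** For large $K$, the two minimax rates differ by a factor $(A\rho)^{1/4}$. Once $A^3\rho\ge(cK)^2$, the bound no longer depends on $A$, even through logarithms. Both lower bounds remain valid if nature must use a single kernel for all episodes. The separation is therefore due only to whether that kernel may depend on the training run.

**Remark 5.3.** The shared budget and the known rewards are both necessary. If rewards are unknown, place a Bernoulli bandit in the rewards of the first step. If the set is $(s,a)$-rectangular, place the bandit in the first transition, where the worst kernel lowers every success probability by $\rho/2$. In both cases the pseudo-regret equals the bandit regret, whose minimax value is $\Omega(\min\{K,\sqrt{AK}\})$ (Auer et al., 2002).

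The proof is in Appendix B. We describe the origin of the exponent $1/4$ for constant $\rho$, $c$ and $H$. Let the unknown actions be coins of bias $\pm\delta$. The number of positive coins fluctuates by about $\sqrt A$, which moves the optimal level by $\delta/\sqrt A$. The direction of this move decides whether a known group of actions should be played. Finding the direction takes $A/\delta^2$ plays of negative coins, each costing $\delta$. Balancing $K\delta/\sqrt A$ against $A/\delta$ gives $A^{1/4}\sqrt K$.

The algorithm makes the same trade. Elimination to accuracy $\varepsilon$ costs $A/\varepsilon$. Probing then costs only $\varepsilon/\eta^2$, because the action played in each round has an $O(\varepsilon)$-good law. Commitment costs $\eta K$. We take $\varepsilon\approx\eta\sqrt A$.

The estimator also gives a sample complexity that does not depend on the number of actions.

**Corollary 3.** *Given a generative model and known rewards, $V_1^*(s_1)$ can be estimated within $\epsilon\in(0,1)$, with probability $0.99$, from $\tilde O(SH^5/(\rho\epsilon^2))$ samples. No positivity assumption is needed, and the hidden logarithms do not involve $A$.*

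## 6 Conclusion and future directions

We determined the optimal dependence on the number of actions in online $s$-rectangular robust MDPs with $\ell_1$ budget $A\rho$. It is $A^{1/2}$ when nature sees the training run. With known rewards, it is $A^{1/4}$ when nature does not, up to a ceiling of order $K^{2/3}$. The second guarantee is an average over training runs, and Theorem 1 shows that this is unavoidable.

Our bounds do not match in the horizon or in logarithmic factors, and the lower bounds require $A\rho$ to be large. It would also be interesting to find the corresponding exponents for KL and $\chi^2$ budgets.

## References

- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.*, 2012.
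- P. Clavier, L. Shi, E. Le Pennec, E. Mazumdar, A. Wierman, M. Geist. Near-optimal distributionally robust reinforcement learning with general $L_p$ norms. *NeurIPS*, 2024.
- J. Dong, J. Li, B. Wang, J. Zhang. Online policy optimization for robust MDP. arXiv:2209.13841, 2022.
- M. Dudík, D. Hsu, S. Kale, N. Karampatziakis, J. Langford, L. Reyzin, T. Zhang. Efficient optimal learning for contextual bandits. *UAI*, 2011.
- M. Giles. Multilevel Monte Carlo path simulation. *Oper. Res.*, 2008.
- Y. He, Z. Liu, W. Wang, P. Xu. Sample complexity of distributionally robust off-dynamics reinforcement learning with online interaction. *ICML*, 2025.
- C. P. Ho, M. Petrik, W. Wiesemann. Fast Bellman updates for robust MDPs. *ICML*, 2018.
- G. Iyengar. Robust dynamic programming. *Math. Oper. Res.*, 2005.
- A. Krishnamurthy, J. Langford, A. Slivkins, C. Zhang. Contextual bandits with continuous actions: smoothing, zooming, and adapting. *JMLR*, 2020.
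- J. C. H. Lee, P. Valiant. Uncertainty about uncertainty: optimal adaptive algorithms for estimating mixtures of unknown coins. *SODA*, 2021.
- Z. Li, S. Wang, N. Si. Near-optimal sample complexities of divergence-based S-rectangular distributionally robust reinforcement learning. arXiv:2505.12202, 2025.
- Z. Liu et al. Distributionally robust Q-learning. *ICML*, 2022.
- M. Lu, H. Zhong, T. Zhang, J. Blanchet. Distributionally robust reinforcement learning with interactive data collection: fundamental hardness and near-optimal algorithms. arXiv:2404.03578, 2024.
- P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*, 1990.
- A. Nilim, L. El Ghaoui. Robust control of Markov decision processes with uncertain transition matrices. *Oper. Res.*, 2005.
- O. Sakhi, I. Aouali, P. Alquier, N. Chopin. Logarithmic smoothing for pessimistic off-policy evaluation, selection and learning. *NeurIPS*, 2024.
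- Y. Wang, T. Baharav, Y. Han, J. Jiao, D. Tse. Beyond the best: distribution functional estimation in infinite-armed bandits. *NeurIPS*, 2022.
- W. Wiesemann, D. Kuhn, B. Rustem. Robust Markov decision processes. *Math. Oper. Res.*, 2013.
- W. Yang, L. Zhang, Z. Zhang. Toward theoretical understandings of robust Markov decision processes: sample complexity and asymptotics. *Ann. Statist.*, 2022.
- Y. Zhu, P. Mineiro. Contextual bandits with smooth regret: efficient learning in continuous action spaces. *ICML*, 2022.

## A Proof of Theorem 1

### A.1 Good events

Before each round, generate independently for every site the action and next state to be used at its first visit. Consider an ideal learner that receives these samples whether or not the site is visited. Each episode visits a given site with probability at least $c$. The real and ideal learners therefore agree except with probability $SHKe^{-L}$. For large $C_0$, this changes either regret by at most $1$. In both upper bounds we analyze the ideal learner.

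**Lemma 1** (Good event). *With probability at least $1-3SAHKe^{-L}$, the following holds at every site and for every set $\Pi_i$ that is computed. The set $\Pi_i$ contains all $\varepsilon_i$-good distributions, and all its members are $2\varepsilon_i$-good.*

*Proof.* The claim is trivial for $i=0$. Suppose it holds for $i$, and condition on the earlier phases. At a site, form $W$ from $V^*_{h+1}$ and let $\kappa_a=\sup_y|(\hat p_a-p_a)(W>y)|$. Except with probability $3e^{-L}$,
$$\kappa_a\le\sqrt{8L/(N_i\mu_i(a))}.$$
This is trivial if $N_i\mu_i(a)\le8L$. Otherwise, the Chernoff bound gives at least $N_i\mu_i(a)/2$ samples of $a$ except with probability $e^{-L}$, and Lemma 7 applies. We take a union bound over sites, actions and phases.

By Lemma 6(iii), the Cauchy–Schwarz inequality and coverage, every $\pi\in\Pi_i$ satisfies
$$|\hat F_{h,s}(\pi,V^*_{h+1})-F_{h,s}(\pi,V^*_{h+1})|\le H\sum_a\pi(a)\kappa_a\le H\sqrt{\frac{8LA}{N_i}}\le\frac{\varepsilon_{i+1}}{4H}.$$
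The set $\Pi_i$ contains an optimal distribution. Backward induction therefore bounds both $|\tilde V_h(s)-V_h^*(s)|$ and $|\hat F_{h,s}(\pi,\tilde V_{h+1})-F_{h,s}(\pi,V_{h+1}^*)|$ by $(H+1-h)\varepsilon_{i+1}/(4H)$. So the estimated and true gaps of each $\pi\in\Pi_i$ differ by at most $\varepsilon_{i+1}/2$. The claim for $i+1$ follows. ∎

### A.2 Regret analysis

We may assume $A\le K$, since otherwise the trivial bound $HK$ suffices. Run elimination until the episodes run out. On the good event, an episode of phase $i$ costs at most $2H\varepsilon_i$. The whole phase costs at most
$$2H\varepsilon_i\,bN_i=O(bH^5AL/\varepsilon_i). \tag{2}$$
For any $\varepsilon>0$, split the phases according to whether $\varepsilon_i>\varepsilon$. This gives
$$\mathrm{Reg}(K)=O(bH^5AL/\varepsilon+H\varepsilon K+1).$$
Optimizing $\varepsilon$ yields $O(H^3L\sqrt{AK/c})$.

If rewards are unknown, use their empirical means in $\hat F$. By Hoeffding's inequality their errors satisfy the same bound as $\kappa_a$, so it suffices to multiply $N_i$ by four. ∎

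### A.3 Design of the hard instances

Assume (1). Put $m=A\tau\ge10^4$, $G=\lceil4m\rceil\le5m$ and $n=cK$. Fix $\delta\in(0,1/8]$. Divide the actions into three known groups:

- $G$ *high* actions, with $v_a=\frac12+(1-\delta)m/G$;
- $8G$ *neutral* actions, with $v_a=\frac12$;
- $A'=A-9G\ge A/2$ *coins*, with $v_a=\frac12\pm\delta$ and unknown signs.

Distinguish a state $\star$ and an action $a_0$. The MDP is as follows.

- At step 1, action $a_0$ has reward $1$ and the others have reward $0$. Every action leads to $\star$ with probability $c$.
- At step 2, the reward is $0$ at $\star$ and $1$ elsewhere. From $\star$, action $a$ leads to $\star$ with probability $v_a$. From the other states, every action leads to $\star$ with probability $c$.
- At step 3, the reward is $1$ at $\star$ and $0$ elsewhere.

At steps 1 and 2, the remaining probability is spread evenly over the other states. All later transitions are uniform, and rewards after step 3 are zero. Since $v_a\in[3/8,3/4]$ and $c\le1/(4S)$, the instance belongs to $\mathfrak M$.

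Let $n_+$ be the number of positive coins, and let $t$ solve $\sum_a(v_a-t)_+=m$. We have
$$\sum_a(v_a-\tfrac12)_+=m+\delta(n_+-m).$$
Lowering the level by $y$ from $\frac12$ adds at least $9Gy$ to this sum. Raising it by $y$ removes at most $(G+n_+)y$. Hence
$$t\ge\frac12-\frac{\delta(m-n_+)_+}{9G}\ge\frac12-\frac\delta{36},\qquad\text{and}\qquad t\ge\frac12+\frac{\delta(n_+-m)}{G+n_+}\quad\text{if }n_+\ge m. \tag{3}$$

Let $\bar\pi=\frac1K\sum_k\pi_{k,2}(\cdot\mid\star)$, and let $N_a$ count the plays of $a$ at the site $(2,\star)$. Every policy reaches this site with probability exactly $c$. So $\mathbb E N_a=n\,\mathbb E\bar\pi(a)$ on each instance.

Call $\nu\in\mathbb R^A$ *admissible* if $\frac14\le\nu_a\le v_a$ for all $a$ and $\sum_a(v_a-\nu_a)\le m$. The vector $\min(v,t)$ is always admissible.

**Lemma 2.** *For every admissible $\nu$ there is $P\in\mathcal P$ such that, for all policies $\pi_1,\dots,\pi_K$,*
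$$\frac1K\sum_k\ell(\pi_k,P)\ge t-\sum_a\bar\pi(a)\nu_a .$$

*Proof.* At $(2,\star)$, uniform play on $\mathcal B=\{a:v_a>t\}$ guarantees $(\sum_{a\in\mathcal B}v_a-m)/|\mathcal B|=t$. The other states at step 2 have value at least $1\ge t$. Thus $V_1^*(s_1)\ge1+t$.

Let $P$ send $a_0$ to $\star$ surely at step 1, replace $v$ by $\nu$ at $(2,\star)$, and be nominal elsewhere. The two changes have $\ell_1$ costs at most $2\le A\rho$ and $2m=A\rho$. Put $y=\sum_a\pi_{k,2}(a\mid\star)\nu_a\ge\frac14$. Under $P$, starting with $a_0$ earns $1+y$. Any other first action earns at most $1+c\le1+y$. Hence $\ell(\pi_k,P)\ge t-y$. ∎

Let $\mathbb P_q$ be the joint law of the signs and the training run when each coin is independently positive with probability $q\in(0,\frac12]$. Let $\mathcal H$ be the full transcript, including the learner's random seed. Let $R_a$ be the likelihood ratio, positive to negative, of the observed outcomes of coin $a$.

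Given the signs, the likelihood of $\mathcal H$ is $\prod_{a\text{ positive}}R_a$ times a factor that does not depend on the signs. Under $\mathbb P_q$ it is therefore the same factor times $\prod_a\phi_a$, where $\phi_a=1-q+qR_a$. The posterior probability that $a$ is positive is $\beta_a=qR_a/\phi_a$. Put
$$\xi_a=\frac{R_a-1}{\phi_a}=\frac{\beta_a-q}{q(1-q)} .$$

**Lemma 3.** *For every coin $a$, we have $\mathbb E_q\xi_a=0$ and*
$$\mathbb E_q\xi_a^2\le\frac{44\delta^2}{q}\,\mathbb E_q\big[N_a\,\mathbb I\{a\text{ negative}\}\big].$$

*Proof.* The first claim holds because $\mathbb E_q\beta_a=q$. Let $\mathbb E'$ denote expectation conditional on $a$ being negative. Relative to this conditional law, the transcript has density $\phi_a$ under $\mathbb P_q$, and density $R_a$ given that $a$ is positive. In particular $\mathbb E'R_a=1$. Since $(\sqrt{R_a}+1)^2\le2(R_a+1)\le2\phi_a/q$,
$$\mathbb E_q\xi_a^2=\mathbb E'\frac{(R_a-1)^2}{\phi_a}\le\frac2q\,\mathbb E'(\sqrt{R_a}-1)^2=\frac4q\,\mathbb E'(1-\sqrt{R_a})\le\frac2q\,\mathbb E'[-\log R_a].$$
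By Wald's identity, the last expectation equals $2\delta\log\frac{1+2\delta}{1-2\delta}\cdot\mathbb E'N_a\le11\delta^2\,\mathbb E'N_a$. Finally, $\mathbb E'N_a\le2\,\mathbb E_q[N_a\mathbb I\{a\text{ negative}\}]$. ∎

### A.4 Lower bound

Take $q=m/A'\le1/50$ and $\delta=\frac1{100}\min\{1,\sqrt{A/n}\}$. Let $\mathcal T$ be the set of coins with $\beta_a>1/4$. By Lemma 3,
$$\mathbb E_q|\mathcal T|\le25\sum_a\mathbb E_q(\beta_a-q)^2\le1100\,q\delta^2n\le m/4 .$$
So the event $\mathcal E=\{|\mathcal T|\le m/2\}$ has probability at least $\frac12$.

Put $t_0=\frac12-\frac\delta{100}$. On $\mathcal E$, let $\nu_a=\min(v_a,t_0)$ for the high actions, the neutral actions and the coins in $\mathcal T$. Let $\nu_a=v_a$ for the other coins. This vector is admissible, because
$$\sum_a(v_a-\nu_a)\le(1-\delta)m+\frac{9G\delta}{100}+1.01\,\delta\,\frac m2\le m .$$
A coin outside $\mathcal T$ has $\mathbb E_q[v_a\mid\mathcal H]\le\frac12-\frac\delta2$. Hence $\mathbb E_q[\nu_a\mid\mathcal H]\le t_0$ for all actions on $\mathcal E$. Outside $\mathcal E$, take $\nu=\min(v,t)$, for which the bound of Lemma 2 is nonnegative.

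Both $\bar\pi$ and $\mathcal E$ are determined by $\mathcal H$. Using (3) and $\mathbb E_q(m-n_+)_+\le\sqrt m$, we obtain
$$\frac1K\,\mathbb E_q\max_P\sum_k\ell(\pi_k,P)\ge\frac{\delta}{100}\,\mathbb P_q(\mathcal E)-\mathbb E_q(\tfrac12-t)_+\ge\frac\delta{200}-\frac{\delta}{36\sqrt m}\ge\frac\delta{400}.$$
Some instance therefore has $\mathrm{Reg}(K)\ge K\delta/400=\Omega(\Phi)$. ∎

## B Proof of Theorem 2

### B.1 Good events

The next two lemmas concern one site and a fixed function $V$. They assume that $\mu$ covers every maximizer of $f$, and that $L\ge C_2\log(2/(\eta\tau))$ for a large absolute constant $C_2$. The second assumption lets us absorb fixed polynomials in $L/(\eta\tau)$ into a factor $e^{L/2}$. It also gives $J=O(L)$, so the estimation probes use $\sum_jM_j2^j\le T/2$ samples.

When $t^*>\bar r$, let $\lambda^*$ be the vector of Lemma 6(ii), and put $\Lambda=\langle\lambda^*\rangle$. The distribution proportional to $\lambda^*$ maximizes $f$, so $\mu$ covers it. We thus have
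$$\langle g(\lambda^*,t^*)\rangle\ge\tau,\qquad\Lambda\ge\tau,\qquad\mathbb I\{\lambda_a^*>0\}\le\lambda_a^*,\qquad\langle\lambda^*/w\rangle\le\Lambda . \tag{4}$$

**Lemma 4** (Estimation). *With probability at least $1-e^{-L/2}$, we have $t^*-8\eta\le\hat t\le t^*$.*

*Proof.* Call a probe of length $2^j$ *accurate* if, for every $i\le j$, the empirical distribution function of $W$ on its first $2^i$ samples is uniformly within $\alpha_i$ of the true one. By Lemma 7, a probe is inaccurate with probability at most $2(J+1)e^{-2L}\le\eta$, conditionally on its action. Define $\tilde X$ and $\tilde Z$ by replacing $B_j-B_{j-1}$ with
$$Y_j=(B_j-B_{j-1})\,\mathbb I\{\text{the probe is accurate}\}\ge0 .$$
If all probes are accurate, then $\tilde Z(t)=Z(t)$ for every $t$.

Fix a grid point $t$. By Lemma 6(iii), an accurate probe satisfies $d_a(t)-2\alpha_i\le B_i\le d_a(t)$ for $0\le i\le j$. Hence $Y_j\le2\alpha_{j-1}$ for $j\ge1$, and $Y_0\le1\le\alpha_0$. In all cases $Y_j^2\le8\alpha_j^2$.

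Let $y_a=\sum_{j=0}^J\mathbb E[Y_j\mid a]$. To compute this sum, realize all levels as prefixes of one sample sequence. Then $\sum_jY_j$ telescopes to $B_j$ at the last accurate level, or to zero if there is none. Since $\alpha_J\le\eta$, we get
$$d_a(t)-3\eta\le y_a\le d_a(t). \tag{5}$$

*Case $t>t^*$.* Lemma 6(i) gives $\langle d(t)\rangle<\tau$. By importance weighting and (5), $\sum\mathbb E\tilde X=\theta\langle y\rangle\le\theta\tau$, where the sum is over all probes. Independence gives $\mathbb Ee^{\tilde Z(t)}=\prod(1+\mathbb E\tilde X)\le e^{\theta\tau}$. Thus $\tilde Z(t)>\theta\tau+L$ with probability at most $e^{-L}$.

*Case $t\le t^*-7\eta$.* Put $X'=\tilde X\,\mathbb I\{\lambda_a^*>0\}$. We have $d_a(t)\ge g_a(\lambda_a^*,t)\ge g_a(\lambda_a^*,t^*)+7\eta\lambda_a^*$. By (4) and (5),
$$\sum\mathbb EX'\ge\theta(\tau+4\eta\Lambda),\qquad \sum\mathbb EX'^2\le\sum_{j=0}^J\frac{8\theta^2\alpha_j^2}{M_j}\,\langle\lambda^*/w\rangle\le\theta\eta\Lambda .$$
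Now use $1/(1+x)\le1-x+x^2$ for $x\ge0$, together with $\theta\eta\Lambda\ge L$:
$$\mathbb Ee^{-\tilde Z(t)}\le\prod\mathbb E\frac1{1+X'}\le e^{-\theta(\tau+3\eta\Lambda)}\le e^{-\theta\tau-3L}.$$
Thus $\tilde Z(t)\le\theta\tau+L$ with probability at most $e^{-2L}$.

Take a union bound over the probes and the grid. If $t^*\ge\bar r+8\eta$, the grid meets $[t^*-8\eta,t^*-7\eta]$, and that point passes the test. Otherwise $\hat t\ge\bar r\ge t^*-8\eta$. No point above $t^*$ passes. ∎

**Lemma 5** (Selection). *Fix $\hat t\in[t^*-8\eta,t^*]$. The law of the selected action is within total variation distance $e^{-L/2}$ of a distribution $\pi^\circ$ with $f(\pi^\circ)\ge t^*-13\eta$.*

*Proof.* Let $t=\hat t-5\eta$. An action with the largest reward guarantees $\bar r$, which settles the case $t\le\bar r$. Assume $t>\bar r$, and abbreviate $g_a'(z,t)$ to $g_a'(z)$.

The variable $W\mathbb I\{zW<1\}$ lies in $[0,\min(1,1/z)]$. By Hoeffding's inequality, a trial estimates $g_a'(z)$ within $\omega_a(z)$ except with probability $2e^{-2L}\le\eta$. Consider a modified procedure with no truncation, in which a trial whose error exceeds $\omega_a(z)$ never accepts. Let $\psi_a(z)$ be its acceptance probability given $(a,z)$, with $\psi_a(z)=0$ for $z\ge w_aU$. We claim that
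$$\psi_a(z)\,g_a'(z)\ge\big(g_a'(z)-2\omega_a(z)-\eta\big)_+ . \tag{6}$$
Acceptance in the modified procedure forces $g'_a(z)>0$, so the left side is nonnegative. Suppose that $g'_a(z)>2\omega_a(z)$. Then $z<w_aU$, because otherwise $\omega_a(z)\ge\min(1,1/z)\ge g'_a(z)$. Hence $\psi_a(z)\ge1-\eta$, and (6) follows from $g'_a\le1$.

Put $\lambda_a=\int_0^\infty\psi_a(z)\,dz$. A modified trial draws $a$ and accepts with probability
$$\frac{\mu(a)}{U}\int_0^U\psi_a(w_au)\,du=\frac{\lambda_a}{AU}.$$
Given that some trial accepts, the first accepted action therefore has law $\pi^\circ\propto\lambda$.

Since $g_a'$ is nonincreasing and $0\le\psi_a\le1$, we have $g_a(\lambda_a,t)=\int_0^{\lambda_a}g_a'\ge\int_0^\infty\psi_ag_a'$. Apply (6), restrict the integral to $[0,\lambda_a^*]$, and use $\omega_a(z)\le\eta(1+w_a^{-1/2})$. This gives
$$g_a(\lambda_a,t)\ge g_a(\lambda_a^*,t^*)+\lambda_a^*\big(t^*-t-3\eta-2\eta w_a^{-1/2}\big).$$
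By the Cauchy–Schwarz inequality and (4), $\langle\lambda^*w^{-1/2}\rangle\le\Lambda$. As $t^*-t\ge5\eta$, we conclude that $\langle g(\lambda,t)\rangle\ge\tau$. Lemma 6(i) yields $f(\pi^\circ)\ge t\ge t^*-13\eta$. Moreover $\langle\lambda\rangle\ge\tau$, so all modified trials reject with probability at most $(1-\tau/U)^{UL/\tau}\le e^{-L}$.

It remains to control truncation. Each probe has length at most $2LU$. The expected total length is at most
$$\bar T=\lceil UL/\tau\rceil\big(1+L(1+\log U)\big),$$
which satisfies $2L^2U\le\bar T\le T/6$. By the Chernoff bound, the total length exceeds $3\bar T$ with probability at most $e^{-\bar T/(2LU)}\le e^{-L}$. A union bound over truncation, inaccurate trials and the absence of an acceptance completes the proof. ∎

### B.2 Regret analysis

Suppose that $\eta\le\frac12$ and $1/\eta,1/\tau\le K^2$. Suppose also that either $I=0$, or $A\le K^2$ and $\varepsilon_I\ge8H^2\eta$. We first show that
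$$\mathrm{PReg}(K)\le O\Big(\frac{bH^5AL}{\varepsilon_I}\Big)\mathbb I\{I\ge1\}+2H\varepsilon_I\,bT+21H^2\eta K+O(1). \tag{7}$$

We use the following observation. Let a deterministic policy $\pi$ be formed by drawing the actions at the sites independently, with laws given by a Markov policy $\pi'$. A trajectory visits each site at most once, so
$$\mathbb E\,V_1^{\pi,P}(s_1)=V_1^{\pi',P}(s_1)\ge V_1^{\pi'}(s_1)\qquad\text{for every fixed }P\in\mathcal P. \tag{8}$$

*Elimination.* The first term of (7) is the sum of (2) over the phases. Condition on an outcome of elimination in the good event of Lemma 1. At each site, $\mu$ is then $2\varepsilon_I$-good and covers all $8H^2\eta$-good distributions. If $I=0$, both statements hold surely.

*Probing.* The probe lengths are independent of the probe actions. In any given round, the actions at the sites are therefore independent with laws $\mu$. By (8), each of the $bT$ episodes contributes at most $2H\varepsilon_I$.

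*Commitment.* We show by backward induction that, with high probability,
$$0\le V_h^*-\hat V_h\le8H\eta\,(H+1-h). \tag{9}$$
Assume (9) for $h+1$, and condition on the estimation probes of the later steps. They determine $\hat V_{h+1}$ and are independent of the probes at step $h$. By monotonicity, every maximizer of $F_{h,s}(\cdot,\hat V_{h+1})$ is $8H^2\eta$-good, so $\mu$ covers it. Lemma 4 gives
$$0\le\max_\pi F_{h,s}(\pi,\hat V_{h+1})-\hat V_h(s)\le8H\eta,$$
and the clipping at $H$ is inactive. This proves (9) for $h$. The total failure probability is at most $SHe^{-L/2}$.

Now condition on all estimation probes, and assume that no estimate failed. The selected actions are independent across sites. By Lemma 5, their laws are within $e^{-L/2}$ of a policy $\pi^\circ$ that satisfies
$$F_{h,s}(\pi_h^\circ(\cdot\mid s),\hat V_{h+1})\ge\hat V_h(s)-13H\eta .$$
Backward induction and (9) give
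$$V_1^{\pi^\circ}(s_1)\ge\hat V_1(s_1)-13H^2\eta\ge V_1^*(s_1)-21H^2\eta .$$
By (8), each remaining episode contributes at most $21H^2\eta+H^2e^{-L/2}$. For large $C_0$, the failure events and total variation errors contribute $O(1)$ in total. This proves (7).

*Choice of parameters.* Let
$$\eta=\min\big\{(\tau cK)^{-1/3},\ (A/\tau)^{1/4}(cK)^{-1/2}\big\}.$$
If $\eta>\frac12$, the trivial bound $HK$ suffices. Otherwise $1/\eta,1/\tau\le K^2$ and $1\le\eta K=O(\Psi)$.

If the first term attains the minimum, take $I=0$. Then $1/(c\tau\eta^2)=\eta K$, so (7) is $O(H^2L^5\eta K)$.

Suppose the second term attains the minimum, so that $A\le K^2$. If $A\tau<1$, then $\sqrt A\le(A/\tau)^{1/4}$, and Theorem 1 already gives the bound. Otherwise put $\varepsilon=8H^2\eta\sqrt{A\tau}$. Let $I$ be the largest index with $\varepsilon_I\ge\varepsilon$, or $I=0$ if there is none. The conditions of (7) hold, and $\varepsilon_I\le2\varepsilon$. The first two terms of (7) are
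$$O\Big(\frac{H^3L^5\sqrt{A/\tau}}{c\,\eta}\Big)=O(H^3L^5\eta K).$$
This proves the upper bound. ∎

*Proof of Corollary 3.* A generative model implements an ideal round with at most $SH$ samples. Take $I=0$, $\eta=\epsilon/(8H^2)$ and $L=C_0\log(4SH/(\rho\epsilon))$, and return $\hat V_1(s_1)$. This uses at most $SHT$ samples, and (9) gives the accuracy. ∎

### B.3 Lower bound

We use the instances of Appendix A.3. Let $\mathcal R$ be the largest value of $\frac1K\max_P\sum_k\mathbb E\,\ell(\pi_k,P)$ over the sign vectors. Some instance then has $\mathrm{PReg}(K)\ge K\mathcal R$. By Lemma 2, for every sign vector and every admissible $\nu$,
$$t-\sum_a\mathbb E[\bar\pi(a)\mid\text{signs}]\,\nu_a\le\mathcal R . \tag{10}$$
Let $\zeta_0=20/\sqrt m$ and $\zeta\in[\zeta_0,\frac12]$. We compare the priors $q_\pm=(1\pm\zeta)m/A'$, and prove that
$$\mathcal R\ge\frac1{2816}\min\Big\{\zeta\delta,\ \frac1{\zeta^2\tau\delta n}\Big\}. \tag{11}$$

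**Step 1: information costs regret.** With $\nu=\min(v,t)$, inequality (10) becomes
$$\sum_a\mathbb E[\bar\pi(a)\mid\text{signs}]\,(t-v_a)_+\le\mathcal R. \tag{12}$$
By (3), each negative coin has $t-v_a\ge\delta/2$. On every instance, the expected number of plays of negative coins is therefore at most $2n\mathcal R/\delta$.

Define $\xi_a$ with $q=q_-$. The likelihood ratio of the transcript under $q_+$ to that under $q_-$ is $\prod_a\big(1+(q_+-q_-)\xi_a\big)$. Since $\xi_a\ge-2$ and $q_+-q_-\le1/50$, we may apply $-\log(1+y)\le-y+y^2$ to each factor. Also $(q_+-q_-)^2/q_-\le16\zeta^2\tau$. By Lemma 3, the laws of the transcript satisfy
$$\mathrm{KL}(\mathbb P_{q_-}\Vert\mathbb P_{q_+})\le(q_+-q_-)^2\sum_a\mathbb E_{q_-}\xi_a^2\le1408\,\zeta^2\tau\delta n\mathcal R. \tag{13}$$

**Step 2: small regret distinguishes the priors.** Assume $\mathcal R<\zeta\delta/180$, since otherwise (11) holds. Let $Y\in[0,1]$ be the mass that $\bar\pi$ gives to the neutral actions, and let $\bar Y=\mathbb E[Y\mid\text{signs}]$.

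Suppose first that $(1+\zeta/2)m\le n_+\le2m$. Then (3) gives $t\ge\frac12+\zeta\delta/14$. By (12), $\bar Y\zeta\delta/14\le\mathcal R$, so $\bar Y<1/12$.

Suppose next that $n_+\le(1-\zeta/2)m$. Put $x=\delta(m-n_+)\in[\zeta\delta m/2,\delta m]$. Let $\nu$ lower the high actions and the positive coins to $\frac12-\frac x{2G}$, and leave the other actions unchanged. This vector is admissible, because
$$\sum_a(v_a-\nu_a)=m-x+(G+n_+)\frac{x}{2G}\le m .$$
The negative coins already lie below that level. By (3) and (10),
$$\mathcal R\ge\frac xG\Big(\frac{1-\bar Y}2-\frac19\Big).$$
If $\bar Y\le2/3$, the right side is at least $\zeta\delta/180$. Hence $\bar Y>2/3$.

Under either prior, Chebyshev's inequality gives $|n_+-\mathbb En_+|\le\zeta m/2$ with probability at least $1-8/(\zeta^2m)\ge0.98$. This event implies the first case under $q_+$ and the second under $q_-$. Therefore
$$\mathbb E_{q_-}Y-\mathbb E_{q_+}Y\ge0.98\cdot\tfrac23-\tfrac1{12}-0.02>\tfrac12 .$$
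Since $Y$ is a function of the transcript, Pinsker's inequality shows that the divergence in (13) is at least $\frac12$. This proves (11).

**Step 3: choice of parameters.** Put $\gamma=(\tau n)^{-1/3}$. If $\gamma\ge\zeta_0$, take $\zeta=\min\{\frac12,\gamma\}$ and $\delta=\frac18$. Then (11) gives $\mathcal R=\Omega(\min\{1,\gamma\})$.

If $\gamma<\zeta_0$, take $\zeta=\zeta_0$ and $\delta=\frac18(\gamma/\zeta_0)^{3/2}$. Both terms in (11) are then of order
$$\gamma^{3/2}\zeta_0^{-1/2}=\frac{(A/\tau)^{1/4}}{\sqrt{20\,n}} .$$
Since $n=cK$ and $\tau=\rho/2$, in both cases $K\mathcal R=\Omega(\Psi)$. ∎

## C Auxiliary lemmas

The first lemma states the decomposition of Ho et al. (2018) in the form used above. We include a proof for completeness.

**Lemma 6.** *In the notation of Section 4.1, the following statements hold.*

1. *(i) If $t\ge\bar r$ and $\lambda\ge0$ satisfy $\langle g(\lambda,t)\rangle\ge\tau$, then the distribution $\pi\propto\lambda$ has $f(\pi)\ge t$. In particular, $\langle d(t)\rangle\ge\tau$ implies $t\le t^*$.*
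2. *(ii) If $t^*>\bar r$, there is a vector $\lambda^*$ with entries in $\{0\}\cup[1,\infty)$ such that $\langle g(\lambda^*,t^*)\rangle\ge\tau$.*
3. *(iii) Replace each $p_a$ by $\hat p_a$, and let $\kappa_a=\sup_y|(\hat p_a-p_a)(W>y)|$. Then $d_a(t)$ changes by at most $\kappa_a$, and $f(\pi)$ changes by at most $\sum_a\pi(a)\kappa_a$.*

*Proof.* (i) Since $\tau>0$, we have $\lambda\neq0$. Let $P\in\mathcal P_h(s)$ and $x_a=\frac12\|P_a-p_a\|_1$, so that $\langle x\rangle\le\tau$. Then
$$\lambda_aP_aW\ge P_a\min(\lambda_aW,1)\ge p_a\min(\lambda_aW,1)-x_a .$$
Averaging over actions gives $\langle\lambda(r+PW-t)\rangle\ge\langle g(\lambda,t)\rangle-\tau\ge0$.

(ii) Let $\sigma_a(x)$ be the minimum of $PW$ subject to $\frac12\|P-p_a\|_1\le x$. Every feasible $P$ has $P(W>y)\ge(p_a(W>y)-x)_+$. Equality holds for all $y\ge0$ if we move mass $x$, or all that is available, from the largest values of $W$ to a state where $W=0$. Hence
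$$\sigma_a(x)=\int_0^1\big(p_a(W>y)-x\big)_+dy=\max_{0\le y_0\le1}\big(p_a\min(W,y_0)-xy_0\big), \tag{14}$$
and
$$f(\pi)=\min_{x\ge0,\ \langle x\rangle\le\tau}\ \sum_a\pi(a)\big(r_a+\sigma_a(x_a)\big). \tag{15}$$
For $x=d_a(t)$ and $y_0>0$, the expression maximized in (14) equals
$$y_0\big(g_a(1/y_0,t)-d_a(t)\big)+t-r_a\le t-r_a .$$
For $y_0=0$ it equals $0\le t-r_a$. So $r_a+\sigma_a(d_a(t))\le t$. By (15), $\langle d(t)\rangle\le\tau$ implies $t^*\le t$. Thus $\langle d(t)\rangle>\tau$ whenever $\bar r\le t<t^*$.

The function $g_a(\cdot,t)$ is piecewise linear and eventually nonincreasing. Its maximum is therefore attained in the finite set $\{0\}\cup\{1/W(s'):W(s')>0\}$, which lies in $\{0\}\cup[1,\infty)$. It follows that $d_a$ is continuous, so $\langle d(t^*)\rangle\ge\tau$. Take $\lambda_a^*$ to be a maximizer of $g_a(\cdot,t^*)$ in this set.

(iii) The bound for $f$ follows from (14) and (15). The bound for $d_a$ follows from the identity $p_a\min(zW,1)=z\int_0^{1/z}p_a(W>y)\,dy$, valid for $z>0$. ∎

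**Lemma 7** (Massart, 1990). *Let $\hat D$ be the empirical distribution function of $N$ independent real random variables with common distribution function $D$. For every $x>0$,*
$$\mathbb P\Big(\sup_y|\hat D(y)-D(y)|>x\Big)\le2e^{-2Nx^2}.$$
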